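# Finite-Sample Certification of Top-k Treatment Allocations Without Multiplicity Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to fill $k$ treatment slots is to estimate each cohort member's effect from a randomized trial and treat the $k$ members with the largest estimates. Regret certificates built from simultaneous intervals use a critical value that grows with the cohort size $m$. We show that simultaneous coverage is unnecessary. Around each estimate, draw an interval whose half-width is $c$ standard-error bounds plus a bias bound, and add up the lengths by which these intervals cross the selection cutoff. For bounded outcomes, independent trial units and linear estimators, this sum bounds regret with probability $1-\delta$ for some $c=O(\sqrt{\log(2/\delta)})$. The implied constant is large, but it does not depend on the trial, cohort, capacity or feature dimension. For jointly Gaussian estimates with arbitrary unknown correlation, we obtain the optimal leading constant, and $c=4.6$ gives 95% coverage for every cohort. This sharper bound extends to bounded outcomes, with an adjustment that vanishes when the largest normalized estimation weight is $o(1/\log m)$. In grouped trials with regularly spread effects and capacity $m/2$, the certificate has minimax order at fixed confidence over a wide range of trial sizes, while the exchange-matching certificate loses a factor $\log m$.

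## 1 Introduction

A program with $k$ treatment slots and $m$ eligible people can use a randomized trial twice: to choose whom to treat, and to bound the welfare lost by that choice. The second use is exposed to the winner's curse. People are selected partly because their effects were overestimated, and the largest of $m$ errors can be about $\sqrt{2\log m}$ standard errors.

The usual protection is simultaneous inference. Anonymous (2027) bounds all $m(m-1)$ one-person exchanges on one event and aggregates the bounds by maximum-weight matching. Casacuberta & Hardt (2026) likewise require all $m$ group estimates to be accurate at once. Under either approach, adding a person who is plainly unsuitable for treatment widens everyone else's interval. The correction cannot simply be deleted, because the matching certificate then fails with probability close to one (Proposition 1).

This raises the question we study: *Can the regret of the estimated top-k allocation be certified from the same trial using individual intervals whose critical value ignores how many people were compared?*

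It can, once the intervals are aggregated differently. A large winner's curse comes with many near misses, people whose estimates fall just on the other side of the cutoff. A matching discards most of them, since it has at most $k$ edges. Our certificate charges for each one and for nobody else. A member whose interval avoids the cutoff contributes exactly zero, even though many of these intervals may miss their targets.

Our **contributions** are as follows. **(i)** For bounded outcomes and linear estimators, we prove finite-sample validity with a critical value that depends only on the confidence level. **(ii)** For Gaussian estimates, we prove a failure bound with the exponent $c^2/2$ of a single interval, uniformly over cohorts and correlations. We extend it to bounded outcomes with small weights, and give a Gaussian variant for arbitrary constraints and selection rules. **(iii)** We bound the certificate's size for regularly spread effects, and exhibit a regime where it has minimax order and the matching certificate does not.

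## 2 Related Work

**Regret certification.** Andrews & Chen (2025) formalize high-probability loss certificates. We use the cohort setting, centered scores and residual bounds of Anonymous (2027). For $k=1$, multiple comparisons with the best bound regret with a critical value that grows with $m$ (Hsu, 1984). Localized complexity and Gaussian width bounds avoid union bounds by evaluating suprema of the joint error process (Koltchinskii, 2006; Katz-Samuels et al., 2020). Our certificate uses only the individual intervals that contain the cutoff.

**Rank verification.** In Gaussian and certain other parametric models, unadjusted tests can verify that the observed winner, or the observed top set, is exactly the best (Gutmann & Maymin, 1987; Hung & Fithian, 2019; Sood, 2025). This is the closest precedent. It corresponds to the event that our certificate is zero, and for that event those results have better constants. In a large cohort the cutoff is usually crowded and exact optimality cannot be verified. We bound the size of the loss in that case, and Theorem 2 needs no parametric model for the outcomes.

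**Inference after selection.** Benjamini & Yekutieli (2005) adjust by the fraction selected. Andrews et al. (2024) condition on selection using the Gaussian covariance. Zrnic & Fithian (2024) correct only over plausible selections, which they screen with a simultaneous region. A recent preprint (arXiv:2612.38403) adapts winner's-curse intervals to effective multiplicity, including under marginal Gaussian variance bounds. Theorem 4 is close in spirit to the last two works. Our critical values depend on neither the number nor the positions of the competitors, apart from the adjustment in Theorem 3(b).

**Probabilistic ideas.** The principle that a large Gaussian maximum comes with many near-maxima appears in the study of multiple peaks (Chatterjee, 2014; Ding et al., 2015). Our proofs also use a sub-Gaussian bound of the type due to Kearns & Saul (1998), the theorem of Motzkin & Straus (1965), and the enclosing-ball recursion of Bădoiu & Clarkson (2003).

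## 3 Problem Setup

**Randomized trial and cohort.** We condition throughout on the covariates, the cohort and any independent training data. Trial units $i=1,\dots,n$ are independent. Unit $i$ has an outcome $Y_i\in[0,1]$ and a randomized assignment $A_i$ with known treatment probability $e_i\in(0,1)$. Its score
$$T_i=\Big(\frac{A_i}{e_i}-\frac{1-A_i}{1-e_i}\Big)\Big(Y_i-\frac12\Big)$$
is unbiased for its conditional treatment effect and lies in an interval of length $L_i=1/\min(e_i,1-e_i)$. The cohort has effects $\tau_1,\dots,\tau_m$, and $1\le k<m$.

**Effect estimates.** We consider linear estimates with prespecified weights, and any positive standard-error bounds satisfying
$$\widehat\tau_j=\sum_i w_{ji}T_i,\qquad \sigma_j\ge\frac12\Big(\sum_i w_{ji}^2L_i^2\Big)^{1/2}.\tag{1}$$
This covers least squares, kernel ridge regression and local averaging. We call it the *bounded model*. In the *Gaussian model*, $\widehat\tau$ is instead any jointly Gaussian vector with $\operatorname{Var}(\widehat\tau_j)\le\sigma_j^2$. Write $\mu_j=\mathbb E\widehat\tau_j$ and $\sigma(I)=\sum_{j\in I}\sigma_j$.

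**Assumption 1** (Bias up to a common shift). *There are known $b_j\ge0$ and an unknown constant $\gamma$ such that $|\mu_j-\tau_j-\gamma|\le b_j$ for every $j$.*

The common shift accommodates rank-deficient trials. Suppose the trial effects are $\Phi\theta+u_{\rm tr}$ and $\tau_j=\phi_j^\top\theta+u_{B,j}$, and that all differences $\phi_j-\phi_l$ lie in the row space of $\Phi$. Take $w_j=\Phi(\Phi^\top\Phi)^\dagger(\phi_j-\bar\phi)$, where $\bar\phi$ is the cohort mean. This preserves the least-squares ranking. Assumption 1 then holds with $\gamma=-\bar\phi^\top\theta$ and with $b_j$ the supremum of $|w_j^\top u_{\rm tr}-u_{B,j}|$ over the declared residual class, provided it is finite.

**Allocation and regret.** Let $\widehat S$ contain the $k$ members with the largest estimates, with ties broken by index. Its regret is
$$R=\max_{|S|=k}\sum_{j\in S}\tau_j-\sum_{j\in\widehat S}\tau_j .$$

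**The matching certificate.** In its Hoeffding form, the certificate $C_{\rm pair}$ of Anonymous (2027) is the maximum weight of a partial matching between $\widehat S$ and its complement. Replacing $l$ by $j$ has weight $\widehat\tau_j-\widehat\tau_l+c\sigma_{jl}$ plus a bias term. Here $\sigma_{jl}$ is the right side of (1) for the weights $w_j-w_l$, and $c=\sqrt{2\log\{m(m-1)/\delta\}}$.

A *grouped trial* gives each member $N$ separate trial units that share its effect, with $e_i=1/2$. The estimate is the group's mean score, so $\sigma_j=N^{-1/2}$, $\sigma_{jl}=(2/N)^{1/2}$ and there is no bias.

**Proposition 1** (Matching needs its correction). *There are grouped trials with $k=1$ and $m\to\infty$ in which $C_{\rm pair}$, computed with any $c\le\frac14\sqrt{\log m}$, is smaller than $R$ with probability tending to one.*

Appendix A.5 gives the construction.

## 4 Method

### 4.1 The overlap certificate

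Choose a cutoff $\lambda$ between the $k$-th and $(k+1)$-th largest estimates, by any measurable function of $\widehat\tau$. Put $r_j=|\widehat\tau_j-\lambda|$ and define
$$C_c=\sum_{j=1}^m\,(c\sigma_j+b_j-r_j)_+ .\tag{2}$$
The $j$-th term is the length by which the interval $\widehat\tau_j\pm(c\sigma_j+b_j)$ crosses the cutoff. Computing (2) takes one sort and requires no covariances.

### 4.2 Reduction to selection error

Fix any nonrandom reference set $S\subseteq[m]$. Orient each standardized error so that positive values favor disagreement with $S$:
$$X_j=\frac{\widehat\tau_j-\mu_j}{\sigma_j}\quad(j\notin S),\qquad X_j=\frac{\mu_j-\widehat\tau_j}{\sigma_j}\quad(j\in S).$$
Let $D=\widehat S\,\triangle\,S$ and define
$$W=\sigma(D),\qquad Z=\sum_{j\in D}\sigma_jX_j,\qquad V=\sum_{j\notin D}(c\sigma_j-r_j)_+,\qquad \mathcal E_c=\{Z>cW+V\}.$$
Here $Z$ is the total selection error, $cW$ is the allowance given by uncorrected intervals, and $V$ measures the near misses.

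Suppose $S$ is an optimal allocation. Since $|S|=|\widehat S|$, both $\lambda$ and $\gamma$ cancel from the welfare difference, and Assumption 1 gives $R\le Z+\sum_{j\in D}(b_j-r_j)$. Outside $\mathcal E_c$, therefore,
$$R\le\sum_{j\in D}(c\sigma_j+b_j-r_j)+V\le C_c .\tag{3}$$

Our bounds on $\mathbb P(\mathcal E_c)$ hold for every reference set. Taking $S=\emptyset$ when $\gamma=0$ also gives a lower confidence bound for the selected allocation's welfare:
$$\sum_{j\in\widehat S}\tau_j\ \ge\ \sum_{j\in\widehat S}(\widehat\tau_j-c\sigma_j-b_j)-\sum_{j\notin\widehat S}(c\sigma_j-r_j)_+ .$$

## 5 Theoretical Analysis

### 5.1 Validity after selection using the same trial

**Theorem 2** (Certification without multiplicity correction). *In the bounded model, for every $n,m,k$, every choice of weights and reference set, and every $c>0$,*
$$\mathbb P(\mathcal E_c)\le100\,e^{-c^2/2000}.$$
*Under Assumption 1, it follows that $\mathbb P(R\le C_c)\ge1-\delta$ for $c=\sqrt{2000\log(100/\delta)}$.*

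The proof, in Appendix A.2, resamples a small fraction of the trial. A member selected because of a large error usually stays selected or becomes a near miss. When the two trials are viewed in reverse order, however, any given near miss is very unlikely to be such a member. So there must be many near misses.

Marginal coverage alone would not give this result. Take $k=1$, $\sigma_j=\sigma$, $b_j=0$ and $t=2c+1$. Let $\tau_1=t\sigma$ and let all other effects be zero. Give one uniformly chosen member $j\ge2$ an error $2t\sigma$, and everyone else no error. If $m-1\ge e^{2t^2}$, then $\mathbb P(|\widehat\tau_j-\tau_j|>x\sigma)\le e^{-x^2/2}$ for all $j$ and $x\geq0$. Yet $R=t\sigma>2c\sigma\ge C_c$ surely. Theorem 2 shows that linear statistics of independent bounded scores cannot behave this way.

The next theorem gives the optimal exponent. Let $\beta=\max_{j,i}|w_{ji}|L_i/(2\sigma_j)$ be the largest normalized weight, and let $\ell=\log(2m^3)$.

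**Theorem 3** (The exponent of a single interval). *Let $c_0\ge4$ and $c=c_0+2\eta$, where*

*(a) $\eta=0$ in the Gaussian model;*

*(b) $\eta=c_0^2\beta+2\sqrt{c_0\beta\ell}+2\beta\ell$ in the bounded model.*

*Then, for every $m$, $k$ and reference set,*
$$\mathbb P(\mathcal E_c)\le60\,(c_0-2)^2\,(2+\log 3c)\,e^{-c_0^2/2}.\tag{4}$$
*Under Assumption 1, the same bound holds for $\mathbb P(R>C_c)$.*

In the Gaussian model, $c=(1+o(1))\sqrt{2\log(1/\delta)}$ therefore suffices as $\delta\to0$, uniformly over cohorts and correlations. At $c=c_0=4.6$, the right side of (4) is below $0.048$. In the bounded model, every fixed $c>4.6$ gives 95% coverage once $\beta\log m$ is small enough. Appendix A.3 contains the proof.

The exponent cannot be improved. Take $m=2$, $k=1$, errors $-\sigma g$ and $\sigma g$ with $g\sim N(0,1)$, and the midpoint cutoff. As $\tau_1-\tau_2\downarrow0$, the probability that $C_c=0<R$ tends to $\mathbb P(g>c)$.

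For Gaussian estimates, a simpler form of the argument handles other constraints and selection rules, at the price of a wider notion of near miss.

**Theorem 4** (Arbitrary constraints and selection rules). *Consider the Gaussian model, and let Assumption 1 hold with $\gamma=0$. Let $\widehat z=\widehat z(\widehat\tau)$ be any measurable selection from any feasible set $\mathcal A\subseteq\{0,1\}^m$, and put $c=\sqrt{2\log(1/\delta)}$. Let $U$ be the set of members whose assignment can be changed by moving every estimate $\widehat\tau_l$ by at most $2c\sigma_l$. With probability at least $1-\delta$,*
$$\max_{a\in\mathcal A}(a-\widehat z)^\top\tau\ \le\ \max_{a\in\mathcal A}\Big\{(a-\widehat z)^\top\widehat\tau+\sum_j|a_j-\widehat z_j|(c\sigma_j+b_j)\Big\}+\frac{\sigma(U)}{c}.$$

Appendix A.4 gives the proof.

### 5.2 Certificate precision

Adapting a condition of Casacuberta & Hardt (2026), call $\tau$ *$(M,\sigma)$-regular* if every closed interval of length $t\ge\sigma$ contains at most $Mmt$ of the effects. Below, $K$ is a universal constant.

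**Theorem 5** (Size and optimality).

*(a) In either model, suppose Assumption 1 holds, $\sigma_j\le\sigma$, $b_j\le b$, $c\ge1$, and $\tau$ is $(M,\sigma)$-regular. Then $\mathbb EC_c\le KMm(c\sigma+b)^2$.*

*(b) Consider a grouped trial with $k=m/2$, $N\le m^2/4$ and $\delta\le0.1$. Take any allocation rule and nonnegative certificate $C$ with coverage $1-\delta$ at all instances with $(3,N^{-1/2})$-regular effects. Then $\mathbb EC\ge m/(KN)$ at one such instance.*

*(c) If also $N\ge4\log(m^2/\delta)$, then $\mathbb EC_{\rm pair}\ge m\log m/(KN)$ at one such instance.*

At fixed $\delta$ in this regime, the overlap certificate has the minimax order $m/N$. A mean certificate of $\epsilon$ per member takes order $m/\epsilon$ trial units, while the matching certificate takes order $m\log m/\epsilon$. Appendix A.5 gives the proof.

## 6 Conclusion

The regret of a top-$k$ allocation can be certified without an event on which all effect estimates, or all exchanges, are accurate. For Gaussian estimates and for linear estimates from bounded trials, the observed near misses account for the selection error that uncorrected intervals leave out.

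**Limitations and future work.** The constants are conservative. Theorem 2 establishes independence from the cohort size, but its numerical critical value is too large for practice. The Gaussian value $4.6$ is below the two-sided Gaussian Bonferroni value only when $m$ exceeds about $12{,}000$, and Theorem 3(b) needs very small weights. Finding the best constant at conventional confidence levels remains open. The overlap sum can exceed $C_{\rm pair}$ when many members compete for few slots, in which case one can compute both at level $\delta/2$ and report the smaller. Theorems 2 and 3 concern top-$k$ selection, and bias bounds must still be declared in advance. We report no experiments.

## A Theoretical details and proofs

In both models, $X_j=\langle u_j,\xi\rangle$ for fixed vectors with $\|u_j\|_2\le1$. In the Gaussian model, $\xi$ is a standard Gaussian vector. In the bounded model, the variables $\xi_i=2(T_i-\mathbb ET_i)/L_i$ are independent and centered, each lies in an interval of length $2$, and $|u_{ji}|\le\beta$. All quantities in Section 4 are functions of $\xi$. We call $\sigma(I)$ the *mass* of $I$, and we call $S$ and $S^c$ the two *sides*.

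### A.1 Comparing two realizations

Primes denote quantities evaluated at a second noise vector $\xi'$.

**Lemma 6.** *(a) Let $j\in D$. Suppose that $j\notin S$ and $\lambda\ge\lambda'$, or that $j\in S$ and $\lambda\le\lambda'$. Then $j\in D'$ or $r_j'\le\sigma_j(X_j-X_j')$.*

*(b) For all $\xi,\xi'$,*
$$cW'\le cW+V+\sum_{j\in D'}\sigma_j(X_j'-X_j)+\sum_{j\in D}\sigma_j(X_j-X_j').$$

*Proof.* (a) Suppose $j\notin S$ and $j\in D\setminus D'$. Then $j$ is selected at $\xi$ but not at $\xi'$, so
$$r_j'=\lambda'-\widehat\tau_j'\le\lambda-\widehat\tau_j'\le\widehat\tau_j-\widehat\tau_j'=\sigma_j(X_j-X_j').$$
The other side is symmetric.

(b) Let $z,z'$ be the indicators of $\widehat S,\widehat S'$. The two sums add up to $(z'-z)^\top(\widehat\tau'-\widehat\tau)$. Since $z'$ is optimal for $\widehat\tau'$, this is at least $(z-z')^\top\widehat\tau$. Both allocations have size $k$, so
$$(z-z')^\top\widehat\tau=\sum_{j\in D\triangle D'}r_j\ \ge\sum_{j\in D'\setminus D}r_j\ \ge c\,\sigma(D'\setminus D)-V\ \ge c(W'-W)-V.\qquad\square$$

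### A.2 Proof of Theorem 2

For $\varepsilon\le1/e$, obtain $\xi'$ from $\xi$ by resampling each coordinate independently with probability $\varepsilon$. Given the resampled index set and the retained coordinates, $\xi$ and $\xi'$ are independent and identically distributed. Hence the pair is exchangeable, and Jensen's inequality gives
$$\mathbb P(\xi\in E,\ \xi'\in E)\ge\mathbb P(\xi\in E)^2\quad\text{for every event }E.\tag{5}$$

**Lemma 7.** *If $u$ is a function of $\xi$ with $\|u\|_2\le1$, then for $x>0$,*
$$\mathbb P\big\{\langle u,\xi'\rangle-(1-\varepsilon)\langle u,\xi\rangle\ge x\ \big|\ \xi\big\}\le\varepsilon^{x^2/16}.$$

*Proof.* Condition on $\xi$ and put $L=\log(1/\varepsilon)\ge1$. The variables $\zeta_i=\xi_i'-\xi_i$ are independent with means $-\varepsilon\xi_i$. Each lies in an interval of length $2$ containing zero, and is nonzero with probability at most $\varepsilon$. Let $\psi_i(s)=\log\mathbb Ee^{s(\zeta_i-\mathbb E\zeta_i)}$.

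If $2|s|\le L$, monotonicity of $(e^y-1-y)/y^2$ gives
$$\psi_i(s)\le\varepsilon(e^{2|s|}-1-2|s|)\le4s^2/L^2\le4s^2/L.$$
If $2|s|>L$, then $\psi_i(s)\le2|s|\le4s^2/L$. Chernoff's inequality now gives the bound $e^{-x^2L/16}$. $\square$

**Step 1: a dominant error level.** Consider the levels $t=2^qc/2$ for $q=0,1,\dots$, and let $D_t=\{j\in D:t\le X_j<2t\}$. On $\mathcal E_c$ we have $W>0$ and $Z/W>c$. Let $t_0$ be the largest level not exceeding $Z/(2W)$, so that $Z\le4t_0W$. Members with $X_j<t_0$ contribute at most $Z/2$ to $Z$, and therefore
$$\sum_{t\ge t_0}2t\,\sigma(D_t)\ge Z/2.$$
Since $\sum_tc/(4t)=1$, some level $t\ge t_0$ has $\sigma(D_t)\ge cZ/(16t^2)$. One side carries at least half of this mass. Thus $\mathcal E_c$ is covered by the events
$$E_{t,I}=\mathcal E_c\cap\Big\{Z\le4tW,\ \ \sigma(D_t\cap I)\ge\frac{cZ}{32t^2}\Big\},\qquad I\in\{S,S^c\}.$$

**Step 2: three likely events.** Fix $t$ and $I$. Put $x=c/10$, resample at rate $\varepsilon=x/t=2^{-q}/5$, and let $\pi=\varepsilon^{x^2/16}$. Define $G'=D'\cup\{j:r_j'\le c\sigma_j/2\}$, which depends only on $\xi'$. Consider the following events.

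1. Both $\sum_{D}\sigma_j(X_j-X_j')\le\varepsilon Z+xW$ and $\sum_{D'}\sigma_j(X_j'-X_j)\le\varepsilon Z'+xW'$ hold.
2. At least half the mass of $D_t\cap I$ satisfies $0\le X_j-X_j'\le3x$.
3. The members of $G'$ with $X_j\ge\max(t,X_j')$ have mass at most $\frac12\varepsilon^3\sigma(G')$.

Event 1 fails with probability at most $2\pi$. This follows from Lemma 7 with $u=-\sum_D\sigma_ju_j/W$ and from exchangeability. The case $W=0$ is trivial.

For $j\in D_t$ we have $\varepsilon X_j\in[x,2x)$. Given $\xi$, such a member violates the inequalities in event 2 with probability at most $2\pi$. By Markov's inequality, event 2 fails with probability at most $4\pi$.

Finally, $X_j\ge\max(t,X_j')$ implies $X_j-(1-\varepsilon)X_j'\ge\varepsilon X_j\ge x$. Given $\xi'$, this has probability at most $\pi$, by Lemma 7 with the roles reversed. So event 3 fails with probability at most $2\pi\varepsilon^{-3}$.

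**Step 3: the events exclude two failures.** Suppose that events 1–3 hold, that $\xi,\xi'\in E_{t,I}$, and that the cutoffs are ordered as Lemma 6(a) requires for side $I$.

We have $\varepsilon Z+xW\le5xW=cW/2$, and likewise with primes. Lemma 6(b) then gives $cW'\le3cW+2V\le3Z$. Consequently,
$$\sigma(G')\le W'+\frac{2V'}c\le\frac{2Z'}c\le\frac{8tW'}c\le\frac{24tZ}{c^2}.$$
Since $3x\le c/2$, Lemma 6(a) places every member counted in event 2 in $G'$. Each of them also has $X_j\ge\max(t,X_j')$. Event 3 therefore gives
$$\frac{cZ}{64t^2}\le\frac{\varepsilon^3}{2}\cdot\frac{24tZ}{c^2}.$$
Because $Z>0$ and $c/t=10\varepsilon$, this says $1000\le768$, a contradiction.

**Step 4: summation.** By (5) and exchangeability, with probability at least $\mathbb P(E_{t,I})^2/2$ both points lie in $E_{t,I}$ and the cutoffs have the required order. Step 3 then yields
$$\mathbb P(E_{t,I})^2\le2(6\pi+2\pi\varepsilon^{-3})\le4.1\,\pi\varepsilon^{-3}.$$
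Hence $\mathbb P(E_{t,I})\le2.1\,(2^{-q}/5)^\kappa$ with $\kappa=c^2/3200-3/2$. If $c^2\ge8000$, then $\kappa\ge1$, and summing over levels and sides gives
$$\mathbb P(\mathcal E_c)\le8.4\cdot5^{-\kappa}\le100e^{-c^2/2000}.$$
For smaller $c$, the stated bound exceeds one. The regret statement follows from (3). $\square$

### A.3 Proof of Theorem 3

Put $a=c_0-2\ge2$, so that $c=a+2+2\eta$.

**Step 1: exponential tilting.** Let $f_j=(\sigma_j/W)e^{-aV/W}$ if $j\in D$, and $f_j=0$ otherwise. Then $0\le f_j\le1$. On $\mathcal E_c$, Jensen's inequality gives
$$\sum_jf_je^{aX_j}\ge e^{a(Z-V)/W}>e^{ac}.$$
Let $\xi^j$ have the law of $\xi$ tilted by $e^{aX_j}$. In both models $\mathbb Ee^{aX_j}\le e^{a^2/2}$. Under any coupling of the $\xi^j$, Markov's inequality gives
$$\mathbb P(\mathcal E_c)\le e^{a^2/2-ac}\sum_j\mathbb Ef_j(\xi^j)\le e^{2-c_0^2/2}\;\mathbb E\sum_jf_j(\xi^j).\tag{6}$$

**Step 2: coupling.** We construct vectors $g_j$ of norm at most one and a coupling such that, with probability at least $1-1/m$,
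$$\big|X_l(\xi^j)-X_l(\xi)-a\langle g_l,g_j\rangle\big|\le\eta\quad\text{for all }j,l.\tag{7}$$
In the Gaussian model, take $g_j=u_j$ and $\xi^j=\xi+au_j$.

In the bounded model, each tilted law is a product law. Generate $\xi_i$ and all the $\xi_i^j$ by quantile transforms of one uniform variable, independently across $i$. Let $h_i(s)$ be the mean of $\xi_i$ under the tilt $e^{s\xi_i}$, and let $v_i=\operatorname{Var}\xi_i$. The first two derivatives of $h_i$ are the tilted variance and third central moment. Hence $0\le h_i'\le1$ and $|h_i''|\le2$, which give $|h_i(s)|\le|s|$ and $|h_i(s)-v_is|\le s^2$.

Set $g_j=(\sqrt{v_i}\,u_{ji})_i$. The mean of $X_l(\xi^j)-X_l(\xi)=\sum_iu_{li}(\xi_i^j-\xi_i)$ is then within $a^2\beta$ of $a\langle g_l,g_j\rangle$.

Tilting is stochastically monotone, so $\xi_i^j-\xi_i$ has a fixed sign and magnitude at most $2$. Its second moment is therefore at most $2|h_i(au_{ji})|\le2a\beta$. The sum thus has variance at most $2a\beta$, and its centered terms are bounded by $2\beta$. By Bernstein's inequality, it deviates from its mean by more than $2\sqrt{a\beta\ell}+2\beta\ell$ with probability at most $2e^{-\ell}=m^{-3}$. A union bound proves (7).

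Fix a realization satisfying (7). The rest of the argument is deterministic. Let $D_j,W_j,V_j$ be the values of $D,W,V$ at $\xi^j$, and define
$$J=\{j:j\in D_j\},\qquad H_j=W_j+aV_j.$$
Then
$$\sum_jf_j(\xi^j)=\sum_{j\in J}\frac{\sigma_j}{W_j}\,e^{1-H_j/W_j}.\tag{8}$$

**Step 3: mass at one scale.** We claim that, for all $t>0$,
$$\sigma\{j\in J:H_j\le t\}\le4at.\tag{9}$$
Consider the members of this set on one side, and let $P$ be their mass. Write $l\sim j$ if $l=j$ or $\langle g_l,g_j\rangle\ge-3/(2a)$. If $l\sim j$, then (7) gives
$$X_l(\xi^l)-X_l(\xi^j)\le a+\tfrac32+2\eta=c-\tfrac12.$$
Suppose the cutoffs at $(\xi^l,\xi^j)$ have the order required by Lemma 6(a). Then either $l\in D_j$, or $l$ contributes at least $\sigma_l/2$ to $V_j$. In both cases $l$ contributes at least $\sigma_l$ to $H_j$. Every pair has the required order in at least one direction. Summing over ordered pairs,
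$$\sum_{l\sim j}\sigma_l\sigma_j\le2\sum_j\sigma_jH_j\le2tP.$$

If $q\ge2$ members are pairwise nonadjacent, then $0\le\|\sum g_j\|^2<q-3q(q-1)/(2a)$. So $q<1+2a/3$, which implies $q\le a$ because $q$ is an integer and $a\ge2$. The Motzkin–Straus theorem states that $\sum_{l\sim j}\sigma_l\sigma_j\ge P^2/\alpha$, where the sum includes the diagonal and $\alpha$ is the independence number. Hence $P\le2at$. Adding the two sides proves (9).

**Step 4: the number of scales.** Partition $J$ into blocks as follows. Choose a remaining member $j_q$ with the smallest $H_j$, and let block $q$ consist of all remaining $j$ with $W_j\le3cH_{j_q}$. This block contains $j_q$. Remove it and repeat.

Take $j=j_q$ and $l=j_p$ with $p<q$, so that $W_j>3cH_l$. Let $\bar g=\sum_{j'\in D_j}\sigma_{j'}g_{j'}/W_j$, which has norm at most one and does not depend on $p$. Lemma 6(b) for $(\xi^l,\xi^j)$, together with (7), gives
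$$cW_j\le(c+2a+2\eta)W_l+V_l+W_j\{a\langle\bar g,g_j-g_l\rangle+2\eta\}.$$
The first two terms on the right total at most $3cH_l<W_j$. Hence
$$\langle\bar g,g_j-g_l\rangle>\Lambda:=1+1/a.$$
So each $g_{j_q}$ is at distance at least $\Lambda$ from the convex hull of its predecessors.

Such a sequence in the unit ball must be short. Put $y_1=1$ and $y_{q+1}=y_q-y_q^2/4$. We show by induction that some distribution on the first $q$ points has total variance at least $\Lambda^2(1-y_q)$. This is trivial for $q=1$. Mixing in the next point with weight $s=y_q/2$ gives variance at least
$$(1-s)\Lambda^2(1-y_q)+s(1-s)\Lambda^2=\Lambda^2(1-y_{q+1}).$$
Variance in the unit ball is at most one, so $y_q\ge1-\Lambda^{-2}=(2a+1)/(a+1)^2$. On the other hand, $y_2=3/4$ and $1/y_{q+1}\ge1/y_q+1/4$. For $q\ge2$ these give
$$q+\tfrac{10}3\le\frac4{y_q}\le2a+3+\frac1{2a+1}.$$
There are therefore at most $2a$ blocks.

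**Step 5: summation.** Fix block $q$ and put $h=H_{j_q}$. Its members satisfy $H_j\ge h$ and $W_j\le\min(H_j,3ch)$. The map $W\mapsto e^{1-H/W}/W$ increases on $(0,H]$. The $j$-th term of (8) is thus at most $\sigma_j\varphi(H_j)$, where
$$\varphi(t)=\frac1t\quad(h\le t\le3ch),\qquad\varphi(t)=\frac{e^{1-t/(3ch)}}{3ch}\quad(t>3ch).$$
By (9) and integration by parts, the block contributes at most
$$\int_h^\infty4at\,\{-\varphi'(t)\}\,dt=4a(2+\log3c).$$
Hence (8) is at most $8a^2(2+\log3c)$ whenever (7) holds. It is always at most $m$, so its expectation is at most $8a^2(2+\log3c)+1$. Multiplied by $e^2$, this is at most $60a^2(2+\log3c)$. Substituting into (6) proves (4). $\square$

### A.4 Proof of Theorem 4

Let $S$ be the support of an optimal allocation $z^*$, and define $D,W,Z$ using the support of $\widehat z$. Regret is at most $(z^*-\widehat z)^\top\widehat\tau+Z+\sum_Db_j$. It therefore suffices to bound the probability that $Z>cW+\sigma(U)/c$.

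Put $H=W+\sigma(U)$. On that event, the inequality $e^y\ge1+y$ gives $\sum_D\sigma_je^{c(X_j-c)}>H$. Let $D_j,U_j,H_j$ be the values at $\xi+cu_j$, and let $J=\{j:j\in D_j\}$. Markov's inequality and the Gaussian shift identity bound the probability by
$$e^{-c^2/2}\,\mathbb E\sum_{j\in J}\frac{\sigma_j}{H_j}.$$
For $l,j\in J$, every estimate differs by at most $2c$ standard-error bounds between $\xi+cu_l$ and $\xi+cu_j$. Since $l\in D_l$, it follows that $l\in D_j\cup U_j$. Thus $H_j\ge\sigma(J)$ for all $j\in J$, and the sum is at most one. $\square$

### A.5 Precision and lower bounds

In the grouped examples, treated and control outcomes are Bernoulli with means $(1+\tau_j)/2$ and $(1-\tau_j)/2$. The scores are then independent signs with mean $\tau_j$, and they are independent of the assignments.

**Proof of Proposition 1.** Take $m=4^N$, $\tau_1=1/2$, and all other effects zero. With probability at least $1-(3/4)^N-(1-2^{-N})^{m-1}\to1$, we have $\widehat\tau_1<1$ while some other estimate equals $1$. In that case $R=1/2$. The matching has at most one edge and its estimated gain is nonpositive, so $C_{\rm pair}\le c\sqrt{2/N}<1/2$. $\square$

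**Proof of Theorem 5(a).** Order the effects so that $\tau_1\ge\dots\ge\tau_m$, and put $s=Mm\sigma$. Regularity gives $s\ge1$, and
$$l-j\le Mm(\tau_j-\tau_l)+s\quad\text{for }j<l.$$
Call $j$ exceptional if $Mm|\widehat\tau_j-\mu_j|>(s+|j-k|)/4$, and let $F$ be the number of exceptional members. Chebyshev's inequality gives
$$\mathbb EF\le\sum_j\frac{16s^2}{(s+|j-k|)^2}\le48s.$$

Put $\rho=Mm(c\sigma+3b)$. Suppose $j<k-F$ is not exceptional and contributes to $C_c$. At least $F+1$ selected members have index at least $k-F$, so one of them, say $l$, is not exceptional. Since $\widehat\tau_j\le\lambda+c\sigma+b\le\widehat\tau_l+c\sigma+b$,
$$l-j\le\rho+s+\frac{2s+|l-k|+k-j}4 .$$
Using $l-k\ge-F$, we obtain $k-j\le2(\rho+s+F)$. The symmetric argument, with an unselected member of index at most $k+F+1$, gives $j-k\le2(\rho+s+F+1)$ for nonexceptional contributors with $j>k+F+1$.

The expected number of contributors is therefore $O(\rho+s)$, and each contributes at most $c\sigma+b$. $\square$

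**Proof of Theorem 5(b).** Put $\sigma=N^{-1/2}$ and $h=\lfloor m\sigma/2\rfloor\ge1$. Give each of $h$ pairs of members the effects $\pm\sigma/4$, in independent uniformly random order. Give the other members the effects $\pm p/m$ for $p=1,\dots,k-h$. Each such vector is $(3,\sigma)$-regular. Exactly $k$ effects are positive, so regret is the sum of $|\tau_j|$ over misassigned members.

Reversing one pair changes the law of the data by a Kullback–Leibler divergence below $1/2$. By Pinsker's inequality, each pair contains a misassigned member with probability at least $1/4$. So at least $h/8$ pairs do with probability at least $1/7$. Coverage then gives
$$\mathbb P(C\ge h\sigma/32)\ge1/7-1/10,$$
averaged over the orders. For some order, $\mathbb EC\ge m/(KN)$. $\square$

**Proof of Theorem 5(c).** For $m$ below any fixed constant, apply part (b) to the valid certificate $C_{\rm pair}$. For larger $m$, take $\tau_j=1/2-j/m$, which is $(3,\sigma)$-regular. The exchange radius is
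$$\varrho=2\sigma\sqrt{\log\{m(m-1)/\delta\}}\le1,$$
and $h=\lfloor m\varrho/10\rfloor\ge8m\sigma$ once $m$ is large enough.

By Hoeffding's inequality, the expected number of members $j>k-2h$ with $\widehat\tau_j>\tau_{k-2h}$ is at most $\sum_{p\ge1}e^{-p^2/(2m^2\sigma^2)}\le2m\sigma$. The same bound holds for members $j<k+2h$ with $\widehat\tau_j<\tau_{k+2h}$. With probability at least $1/2$, both counts are below $h$.

On that event, the estimates ranked $k-h+1,\dots,k+h$ all lie in $[\tau_{k+2h},\tau_{k-2h}]$, an interval of length at most $0.4\varrho$. They provide $h$ disjoint exchanges, each of weight at least $0.6\varrho$. Hence $\mathbb EC_{\rm pair}\ge0.3h\varrho\ge m\log m/(KN)$. $\square$
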